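# Iterative Shrinkage with a Single Threshold: Optimal Rates between the Conditional Gradient Method and FISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Bredies, Lorenz and Maass observed that a shrinkage step with an arbitrary threshold $1/\lambda$ is a generalized conditional gradient step. We determine what the choice of $\lambda$ costs. The task is to minimize $F+\Phi$ on an infinite-dimensional Hilbert space, where $F'$ is $L$-Lipschitz and the proximal operator of the unknown convex penalty $\Phi$ is available for one threshold only. For convex, strongly convex and weakly convex $F$ we bound the worst-case number of evaluations of this operator from above and below. The lower bounds hold for randomized methods that know $F$ completely.

For convex $F$, $\lambda\le L$ and a domain of diameter $D$, the optimal error after $n$ evaluations is of order $LD^2n^{-1}\exp(-\Theta(n\sqrt{\lambda/L}))+LD^2n^{-2}$. It follows the conditional gradient rate for about $\sqrt{L/\lambda}$ steps and then drops to the rate of FISTA. For non-convex $F$ with curvature at least $-\ell$ and no bound on the domain, the loss is permanent: a parameter $\lambda<\ell$ multiplies the cost of finding an almost stationary point by a factor of order $\sqrt{\ell/\lambda}$.

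## 1 Introduction

Conditional gradient methods and iterative shrinkage methods both address problems of the form

$$\min_{u\in H}\ J(u)=F(u)+\Phi(u), \tag{1}$$

where $F'$ is $L$-Lipschitz and $\Phi$ is convex. For convex $F$, the optimal worst-case rate is $1/n$ for the first family and $1/n^2$ for the second. Bredies, Lorenz and Maass [4] found that one parameter links the two families. For $\lambda>0$, consider the shrinkage operator with threshold $1/\lambda$,

$$S(z)=\operatorname*{argmin}_{v\in H}\ \Phi(v)+\frac\lambda2\|v-z\|^2 . \tag{2}$$

It computes the direction of a generalized conditional gradient method. For $\lambda\ge L$ this is the step of iterative shrinkage [7], and for $\lambda\to0$ it turns into the linearized problem of the conditional gradient method. For weighted $\ell^p$ penalties, under compactness and uniqueness assumptions, [4, Theorem 3] gives convergence for every $\lambda>0$.

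We ask how fast (1) can be solved for a given $\lambda$. The question also arises in practice, since a trained proximal denoiser is an operator (2) whose threshold was fixed in training [11]. Throughout, we write

$$\Lambda=\max\{L,\lambda\},\qquad \kappa=\Lambda/\lambda,\qquad \tau=1/\lambda .$$

We give an accelerated method that works with any fixed threshold, and lower bounds for all methods based on $S$. In infinite dimension, and in the worst case over $\Phi$, they yield the following.

- Let $F$ be convex, let $\operatorname{dom}\Phi$ have diameter at most $D\le\infty$, and let a minimizer lie within distance $R\le D$ of the starting point. The optimal error after $n$ evaluations of $S$ is of order
$$\Lambda\min\Big\{\frac{D^2}{n},\frac{\kappa^2R^2}{n^4}\Big\}e^{-\Theta(n/\sqrt\kappa)}+\frac{\Lambda R^2}{n^2}.$$

- Let $F$ be $\sigma$-strongly convex and $\gamma=(\min\{\sigma,\lambda\}/\Lambda)^{1/2}\le1/20$. The optimal linear convergence factor is $1-\Theta(\gamma)$.

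- Let $F+\frac\ell2\|\cdot\|^2$ be convex with $0<\ell\le L$. Let the initial error be at most $\Delta$, where $10^5\varepsilon\le\Delta\le\ell D^2$. The optimal number of evaluations needed to reduce the stationarity measure (11) below to $\varepsilon$ is of order
$$\frac\Delta\varepsilon\Big(\sqrt{\frac\Lambda\ell}+\min\Big\{\sqrt\kappa,\frac{\Lambda D^2}{\varepsilon}\Big\}\Big).$$

All implied constants are universal. The algorithms combine known ideas, which we credit where they are used. To our knowledge, neither the transition in the convex case nor the dependence on $\lambda$ in the non-convex case has been determined before.

Section 2 reviews the known results, fixes the model of computation and describes the method. Section 3 analyzes its convergence. Section 4 contains the lower bounds and the three complexity theorems.

## 2 Methods with a Single Shrinkage Operator

The following assumptions hold throughout.

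**Condition 1.** *$H$ is a real Hilbert space of infinite dimension. The functional $\Phi:H\to\,]-\infty,\infty]$ is proper, convex and lower semi-continuous. The functional $F:H\to\mathbf R$ is differentiable and $F'$ is $L$-Lipschitz.*

### 2.1 The Generalized Conditional Gradient Method

The splitting used in [4] is

$$J=\Big(F-\frac\lambda2\|\cdot\|^2\Big)+\Big(\Phi+\frac\lambda2\|\cdot\|^2\Big).$$

Linearizing the first part at $u$ and minimizing gives $v=S(u-F'(u)/\lambda)$. The next iterate is found by a line search between $u$ and $v$. Conversely, every $\lambda$-strongly convex penalty has the form $\Phi+\frac\lambda2\|\cdot\|^2$, and its linearized problem with slope $p$ is solved by $S(-p/\lambda)$. Counting evaluations of $S$ therefore means counting generalized conditional gradient steps for a strongly convex penalty.

Both ends of the range of $\lambda$ are well understood. Conditional gradient methods have error $O(LD^2/n)$ [2, 12, 18], which is optimal for linear minimization oracles [12, 14]; see [19, 25] for recent lower bounds. FISTA has error $O(LR^2/n^2)$ with threshold $1/L$ [3], and exactly optimal methods are known when the threshold may be chosen [13, 22]. The methods in [1, 17] use thresholds that grow with the iteration. A different intermediate oracle is studied in [10].

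### 2.2 The Model of Computation

A *method with $n$ calls* is given $F$, a starting point $u_0$ and the constants that describe the problem class. It evaluates $S$ at $n$ points and returns a point $\hat u$. Before, between and after these calls it may *inspect* finitely many finite-dimensional subspaces, that is, learn the restriction of $\Phi$ to them. Each choice may be an arbitrary function of the earlier answers and of a random seed.

Thus all operations with $F$ are free, and so are line searches and minimization over the convex hull of earlier answers. A method *achieves* an error bound on a class if, for every problem in the class, the bound holds with probability at least $1/2$.

Only the lower bounds use this generality. The methods we construct are deterministic and need at most one evaluation of $F'$ per call.

### 2.3 An Accelerated Shrinkage Method

Let $F$ be convex and put

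$$\Theta=\Phi+\frac\lambda2\|\cdot-u_0\|^2,\qquad J_\lambda=F+\Theta .$$

The minimizer of $\langle p,\cdot\rangle+\Theta$ is $S(u_0-p/\lambda)$. The method has two stages of length $m$.

The first stage is a conditional gradient method with averaged derivatives. We state it for a convex functional $G$ with $\Lambda$-Lipschitz derivative. Unless we say otherwise, $G=F$.

1. Choose $x_0\in H$ and set $A_0=0$, $p_0=0$.

2. For $k=1,\dots,m$ define $a_k>0$ and $A_k=A_{k-1}+a_k$ by $\kappa a_k^2=A_k(1+A_{k-1})$, and compute
$$v_k=S\Big(u_0-\frac{p_{k-1}+a_kG'(x_{k-1})}{\lambda A_k}\Big),$$
$$x_k=x_{k-1}+\frac{a_k}{1+A_k}(v_k-x_{k-1}),\qquad p_k=p_{k-1}+a_kG'(x_k).$$

The second stage consists of damped shrinkage steps with momentum. A stored subgradient $\xi_k$ compensates for the excess of the threshold.

3. Set $\zeta_0=u_0-p_m/(\lambda A_m)$ and
$$z_0=\bar v_0=S(\zeta_0),\qquad \xi_0=\lambda(\zeta_0-\bar v_0),\qquad \bar u_0=x_m,\qquad B_0=\frac{1+A_m}{\lambda A_m}.$$

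4. For $k=1,\dots,m$ define $b_k>0$ and $B_k=B_{k-1}+b_k$ by $\Lambda b_k^2=B_k$. Put $h_k=\min\{b_k,\tau\}$ and $s_k=1/(\Lambda h_k)$, and compute
$$\begin{aligned}
&w_k=\bar u_{k-1}+\frac{h_k}{b_k}(z_{k-1}-\bar u_{k-1}),\qquad y_k=\bar u_{k-1}+s_k(w_k-\bar u_{k-1}),\\
&\zeta_k=w_k-h_kF'(y_k)+(\tau-h_k)\xi_{k-1},\qquad \bar v_k=S(\zeta_k),\qquad \xi_k=\lambda(\zeta_k-\bar v_k),\\
&z_k=z_{k-1}+\frac{b_k}{h_k}(\bar v_k-w_k),\qquad \bar u_k=\bar u_{k-1}+s_k(\bar v_k-\bar u_{k-1}).
\end{aligned}$$

5. Return $\bar u_m$.

The method makes $2m+1$ calls. We have $s_k\le1$, because $\tau\ge1/\Lambda$ and $\Lambda b_k=B_k/b_k\ge1$. For $\lambda\ge L$ we get $h_k=\tau$ and $s_k=1$, and Step 4 is a FISTA step.

*Remark 1.* The first stage is an accelerated gradient method for the Fenchel dual of $J_\lambda$, closely related to the optimistic schemes in [23]. The second stage interpolates between [1] and [3]. Decoupling the threshold from the step size by stored subgradients is an idea from extended dual averaging [21]. One could also nest the first stage in an accelerated proximal point method [15], whose standard analysis gives the rate $1/n^2$ up to logarithmic factors.

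## 3 Convergence Analysis

In this section $F$ is convex, $u^*$ is a minimizer of $J$ with $\|u_0-u^*\|\le R$, and $J^*=J(u^*)$.

### 3.1 Basic Estimates

The first stage builds the functionals

$$\psi_k(x)=\sum_{i=1}^k a_i\big(G(x_i)+\langle G'(x_i),x-x_i\rangle+\Theta(x)\big),$$

which satisfy $\psi_k\le A_k(G+\Theta)$.

**Lemma 1.** *For every $x_0\in H$ and $m\ge1$,*

$$(1+A_m)G(x_m)-G(x_0)+\sum_{k=1}^m a_k\Theta(v_k)\le\min\psi_m . \tag{3}$$

*Moreover, $A_m\ge m^2/(4\kappa)$ and $1+A_m\ge2^{m/\sqrt\kappa-3}$.*

*Proof.* Write $g_k=G'(x_k)$ and $\psi_0=0$. The point $v_k$ minimizes the $\lambda A_k$-strongly convex functional $\psi_k-a_k\langle g_k-g_{k-1},\cdot\rangle$. Hence

$$\min\psi_k\ge\psi_k(v_k)-\frac{a_k^2}{2\lambda A_k}\|g_k-g_{k-1}\|^2=\psi_k(v_k)-\frac{1+A_{k-1}}{2\Lambda}\|g_k-g_{k-1}\|^2 .$$

Since $a_k(v_k-x_k)=(1+A_{k-1})(x_k-x_{k-1})$, we also have

$$\psi_k(v_k)\ge\min\psi_{k-1}+a_kG(x_k)+a_k\Theta(v_k)+(1+A_{k-1})\langle g_k,x_k-x_{k-1}\rangle .$$

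A convex functional with $\Lambda$-Lipschitz derivative satisfies

$$\langle g_k,x_k-x_{k-1}\rangle\ge G(x_k)-G(x_{k-1})+\frac1{2\Lambda}\|g_k-g_{k-1}\|^2 .$$

The three inequalities give

$$\min\psi_k-\min\psi_{k-1}\ge(1+A_k)G(x_k)-(1+A_{k-1})G(x_{k-1})+a_k\Theta(v_k),$$

and (3) follows by summation.

Next, $\sqrt{A_k}-\sqrt{A_{k-1}}\ge a_k/(2\sqrt{A_k})\ge1/(2\sqrt\kappa)$, so $A_m\ge m^2/(4\kappa)$. In particular $A_k\ge1$ for $k=\lceil2\sqrt\kappa\rceil\le3\sqrt\kappa$. From there on we use $A_k\ge(1+\kappa^{-1/2})A_{k-1}\ge2^{1/\sqrt\kappa}A_{k-1}$. For $m\le3\sqrt\kappa$ the last claim is trivial. $\square$

In the second stage $\xi_k\in\partial\Phi(\bar v_k)$, so the Bregman distances

$$\delta_k(x)=\Phi(x)-\Phi(\bar v_k)-\langle\xi_k,x-\bar v_k\rangle$$

are non-negative.

**Lemma 2.** *If $\bar u_0\in\operatorname{dom}\Phi$, then*

$$B_m\big(J(\bar u_m)-J^*\big)\le B_0\big(J(\bar u_0)-J^*\big)+\tfrac12\|u^*-z_0\|^2+\tau\delta_0(u^*).$$

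*Moreover, $B_m\ge\max\{B_0,m^2/(4\Lambda)\}$.*

*Proof.* Fix $k$. Write $u=\bar u_{k-1}$ and $v=\bar v_k$, and drop the index from $b,h,s,w,y$. Let

$$\tilde J=F(y)+\langle F'(y),\cdot-y\rangle+\Phi\le J,\qquad x=u+\frac hb(u^*-u).$$

From $\bar u_k-y=s(v-w)$ and $\Lambda s=1/h$ we get

$$J(\bar u_k)\le(1-s)\tilde J(u)+s\Big(\tilde J(v)+\frac1{2h}\|v-w\|^2\Big). \tag{4}$$

The definition of $\xi_k$ can be written as $h(F'(y)+\xi_k)=w-v+(\tau-h)(\xi_{k-1}-\xi_k)$. We test this identity with $x-v$ and use

$$\begin{aligned}
\langle F'(y)+\xi_k,x-v\rangle&=\tilde J(x)-\tilde J(v)-\delta_k(x),\\
\langle\xi_{k-1}-\xi_k,x-v\rangle&=\delta_k(x)-\delta_{k-1}(x)+\delta_{k-1}(v).
\end{aligned}$$

With $\eta_k=(\tau-h)\delta_{k-1}(x)-\tau\delta_k(x)$, the result is

$$h\tilde J(v)+\tfrac12\|v-w\|^2\le h\tilde J(x)+\tfrac12\|x-w\|^2-\tfrac12\|x-v\|^2+\eta_k .$$

Here $x-w=\frac hb(u^*-z_{k-1})$ and $x-v=\frac hb(u^*-z_k)$. By convexity, $\tilde J(x)\le(1-\frac hb)J(u)+\frac hbJ^*$. We insert these facts in (4), multiply by $B_k$ and use $B_ks=b^2/h$. This gives

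$$B_k\big(J(\bar u_k)-J^*\big)+\tfrac12\|u^*-z_k\|^2\le B_{k-1}\big(J(u)-J^*\big)+\tfrac12\|u^*-z_{k-1}\|^2+\frac{b^2}{h^2}\eta_k .$$

The numbers $b_k$ increase. As long as $b_k\le\tau$, we have $h=b$ and $x=u^*$, so $\eta_k\le\tau\delta_{k-1}(u^*)-\tau\delta_k(u^*)$. Afterwards $h=\tau$ and $\eta_k\le0$. The last terms therefore add up to at most $\tau\delta_0(u^*)$. Finally, $\sqrt{B_k}-\sqrt{B_{k-1}}\ge b_k/(2\sqrt{B_k})=1/(2\sqrt\Lambda)$. $\square$

The first stage controls exactly the quantity with which the second one starts.

**Theorem 1.** *Let Condition 1 hold, let $F$ be convex, and let $J$ have a minimizer within distance $R$ of $u_0$. For every $\lambda>0$, $m\ge1$ and $x_0\in\operatorname{dom}\Phi$, the method of Section 2.3 satisfies*

$$J(\bar u_m)-J^*\le\frac{J_\lambda(x_0)-J^*}{1+A_m}+\frac{2\Lambda R^2}{m^2},\qquad 1+A_m\ge\max\Big\{1+\frac{m^2}{4\kappa},\,2^{m/\sqrt\kappa-3}\Big\}.$$

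*Proof.* Write $A=A_m$. Since $(1+A)x_m=x_0+\sum_k a_kv_k$, convexity of $\Theta$ and (3) give $(1+A)J(x_m)\le J_\lambda(x_0)+\min\psi_m$. Up to a constant, $\psi_m=A(\Phi+\frac\lambda2\|\cdot-\zeta_0\|^2)$. Therefore

$$\min\psi_m+A\Big(\delta_0(u^*)+\frac\lambda2\|u^*-z_0\|^2\Big)=\psi_m(u^*)\le A\Big(J^*+\frac\lambda2R^2\Big).$$

We combine the two inequalities and divide by $\lambda A$:

$$B_0\big(J(x_m)-J^*\big)+\tfrac12\|u^*-z_0\|^2+\tau\delta_0(u^*)\le B_0\frac{J_\lambda(x_0)-J^*}{1+A}+\frac{R^2}2 .$$

Lemma 2 completes the proof. $\square$

### 3.2 Finding an Initial Point

The starting point $u_0$ need not lie in $\operatorname{dom}\Phi$. There are two ways to obtain a good $x_0$.

**Lemma 3.** *With $m$ calls one can compute a point $x$ with*

(a) $J_\lambda(x)-J^*\le8LD^2/m+\lambda R^2/2$, *provided that $\operatorname{diam}\operatorname{dom}\Phi\le D$ and $\|u_0-u^*\|\le D$;*

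(b) $J_\lambda(x)-J^*\le9\Lambda R^2(1+4\kappa/m^2)^2$, *without further assumptions.*

*Proof.* (a) We use the usual conditional gradient iteration for $J_\lambda$. Start at $x_0=u_0$, put $v_k=S(u_0-F'(x_{k-1})/\lambda)$ and move towards $v_k$ with step size $s=2/(k+1)$. Since $\|v_k-x_{k-1}\|\le2D$, the numbers $e_k=J_\lambda(x_k)-J_\lambda(u^*)$ satisfy $e_k\le(1-s)e_{k-1}+2Ls^2D^2$, where the first term is absent for $k=1$. Multiplying by $k(k+1)$ and summing gives $e_m\le8LD^2/(m+1)$.

(b) Let $l=F(u_0)+\langle F'(u_0),\cdot-u_0\rangle$. Run the first stage with $x_0=u_0$ and $G=l+\frac\Lambda2\|\cdot-u_0\|^2\ge F$. Put $x=\sum_ka_kv_k/A_m$, $d=\|x-u_0\|$ and $\theta=A_m/(1+A_m)$. Then $x_m=u_0+\theta(x-u_0)$, and (3) divided by $A_m$ yields

$$l(x)+\Theta(x)+\frac{\theta\Lambda}2d^2\le(G+\Theta)(u^*)\le J^*+\Lambda R^2 . \tag{5}$$

On the other hand, $-F'(u^*)\in\partial\Phi(u^*)$ implies

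$$l(x)+\Theta(x)\ge l(u^*)+\Phi(u^*)+\langle F'(u_0)-F'(u^*),x-u^*\rangle\ge J^*-\frac\Lambda2R^2-\Lambda R(d+R).$$

Hence $\theta d^2\le2Rd+5R^2$, which forces $d\le4R/\theta$. By (5),

$$J_\lambda(x)-J^*\le\Lambda R^2+\frac\Lambda2d^2\le\frac{9\Lambda R^2}{\theta^2}.$$

Finally, $1/\theta\le1+4\kappa/m^2$ by Lemma 1. $\square$

## 4 The Cost of a Fixed Threshold

We now show that these estimates cannot be improved, and extend them to strongly convex and non-convex $F$. All lower bounds come from one family of penalties.

### 4.1 A Family of Hard Penalties

Split $H=H_1\oplus H_2$ into orthogonal closed subspaces of infinite dimension, and let $P$ be the projection onto $H_1$. For $j=1,\dots,N$ take orthonormal vectors $e_{j,1}\in H_1$ and $e_{j,2}\in H_2$, which we call the $j$-th *pair*. For $x\in\mathbf R^2$ write $[x]_j=x_1e_{j,1}+x_2e_{j,2}$.

Given $r_i\in\mathbf R^2\setminus\{0\}$, $c_i\in\mathbf R^2$ and $\beta_i>0$, define linearly independent vertices and their costs by

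$$w_i=\sum_{j<i}[c_j]_j+[r_i]_i,\qquad\varphi_i=\sum_{j<i}\beta_j\qquad(i=1,\dots,N).$$

For a convex combination $u=\sum_i\alpha_iw_i$ put

$$\Phi(u)=\sum_i\alpha_i\varphi_i+\frac{\Lambda-L}2\|Pu\|^2, \tag{6}$$

and let $\Phi=\infty$ elsewhere. With $\mu=\lambda+\Lambda-L\le2\lambda$, we require for $i<N$ that

$$\beta_i>\chi_i:=\mu\,r_{i,1}(r_{i,1}-c_{i,1})+\lambda\,r_{i,2}(r_{i,2}-c_{i,2}). \tag{7}$$

Under this condition each call reveals at most one new vertex. Choosing hidden directions against the method goes back to [16]; see [9, 24] for related constructions.

**Lemma 4.** *Assume (7). Let the first $k_0\ge0$ pairs, $F$, $u_0$ and a method with $n$ calls be given, and let $k=k_0+n<N$. The remaining pairs can be chosen such that, for a set of seeds of outer probability greater than $3/4$, the output lies in $\operatorname{conv}\{w_1,\dots,w_k\}$ or outside $\operatorname{dom}\Phi$.*

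*Proof.* Let $\Phi_t$ be the functional (6) built from $w_1,\dots,w_t$ only, and let $E_t$ be the span of the first $t$ pairs. Consider the *simulated run* in which the $j$-th call, and all inspections made after exactly $j$ calls, are answered according to $\Phi_{k_0+j}$.

Let $t>k_0$. If $t\le k$, consider this run up to and including query number $t-k_0$. If $t>k$, consider the whole run including the output. Let $V_t$ be the span of the queries, inspected subspaces and output in this part of the run. It is finite-dimensional and depends only on the seed and the first $t-1$ pairs.

Fix a small $\delta>0$. We choose the pairs inductively. Let the candidates for the $t$-th pair run through orthonormal sequences in $H_1$ and $H_2$ that are orthogonal to $E_{t-1}$. For each seed, all but finitely many candidates have the following properties:

(i) $V_t\cap E_t\subset E_{t-1}$;

(ii) for every query $z$ in this part of the run, the projection of $\lambda z$ onto the span of the $t$-th pair has norm at most $\delta$.

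Indeed, candidates violating (i) give mutually orthogonal non-zero vectors in the projection of $V_t$ onto $E_{t-1}^\perp$. Property (ii) follows from Bessel's inequality. Outer probability is continuous along increasing sequences of sets. By taking a sufficiently late candidate at each step, we therefore obtain a set of seeds of outer probability greater than $3/4$ on which (i) and (ii) hold for all $t>k_0$.

We claim that for these seeds all simulated answers are correct for $\Phi=\Phi_N$. A convex combination whose last vertex with positive weight is $w_t$ lies in $E_t\setminus E_{t-1}$. By (i), $\Phi$ and $\Phi_{k_0+j}$ thus agree on every subspace inspected after $j$ calls. For the same reason, the simulated output has the asserted property.

Now let $z$ be the $j$-th query and $t=k_0+j$. The simulated answer $v=\sum_{i\le t}\alpha_iw_i$ minimizes the convex function

$$f(\alpha)=\sum_i\alpha_i\varphi_i+\frac{\Lambda-L}2\Big\|P\sum_i\alpha_iw_i\Big\|^2+\frac\lambda2\Big\|\sum_i\alpha_iw_i-z\Big\|^2$$

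on the face of the simplex given by the first $t$ indices. For $i>t$, the vector $w_i-w_t$ is $[c_t-r_t]_t$ plus terms in later pairs. The component of $v$ in the $t$-th pair is $[\alpha_tr_t]_t$, and $v$ has none in later pairs. Hence

$$\partial_if(\alpha)-\partial_tf(\alpha)=\varphi_i-\varphi_t-\alpha_t\chi_t-\lambda\langle z,w_i-w_t\rangle\ge\beta_t-\max\{0,\chi_t\}-\delta\sqrt N\,\|w_i-w_t\|.$$

The distances $\|w_i-w_t\|$ do not depend on the choice of the pairs. By (7) we may thus fix $\delta$ in advance so that the right hand side is positive. Then $\alpha$ satisfies the optimality condition on the whole simplex, and $v=S(z)$. $\square$

It therefore suffices to bound the error from below on $\operatorname{conv}\{w_1,\dots,w_k\}$. We will always take

$$F(u)=\frac L2\|Pu\|^2+\frac{\sigma_0}2\|(I-P)u\|^2 \tag{8}$$

with a suitable $\sigma_0\in[-L,L]$. Put $Q=\Lambda P+\sigma_0(I-P)$ and $\pi_i=\varphi_i+\langle Qw_N,w_i\rangle$. For $u=\sum_i\alpha_iw_i\in\operatorname{dom}\Phi$ we have

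$$J(u)-J(w_N)=\sum_i\alpha_i(\pi_i-\pi_N)+\tfrac12\langle Q(u-w_N),u-w_N\rangle . \tag{9}$$

### 4.2 Convex Functionals

For $a>0$ let

$$\mathcal E_a(n)=\Lambda\min\Big\{\frac{D^2}n,\frac{\kappa^2R^2}{n^4}\Big\}e^{-an/\sqrt\kappa}+\frac{\Lambda R^2}{n^2}.$$

**Theorem 2.** *Let $0<R<\infty$ and $R\le D\le\infty$. Consider the problems satisfying Condition 1 in which $F$ is convex, $\operatorname{diam}\operatorname{dom}\Phi\le D$, and $J$ has a minimizer within distance $R$ of $u_0$. Let $E(n)$ be the infimum of the bounds on $J(\hat u)-J^*$ that can be achieved with $n$ calls. There are universal constants $c,C>0$ such that, for all $L,\lambda>0$ and $n\ge1$,*

$$c\,\mathcal E_4(n)\le E(n)\le C\,\mathcal E_{1/24}(n).$$

*Proof.* *Upper bound.* For $n\le3$, use Lemma 3 with $m=1$. Otherwise let $m=\lfloor n/4\rfloor\ge n/8$, compute $x_0$ by Lemma 3 and apply Theorem 1. This takes $3m+1\le n$ calls. Since $\lambda R^2/(2(1+A_m))\le2\Lambda R^2/m^2$, variant (a) gives

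$$J(\bar u_m)-J^*\le\frac{8LD^2}{m(1+A_m)}+\frac{4\Lambda R^2}{m^2}. \tag{10}$$

With $t=m/\sqrt\kappa$, the better of the two variants has error at most

$$8\cdot2^{-t}\Lambda\min\{8D^2/m,\ 9R^2(1+4t^{-2})^2\}+4\Lambda R^2/m^2 .$$

It remains to note that $(1+4t^{-2})^22^{-t/2}\le Ct^{-4}$ and $2^{-t/2}\le e^{-n/(24\sqrt\kappa)}$.

*Lower bound, second term.* In both constructions we take $\sigma_0=0$, $u_0=0$, $k_0=0$ and $N=n+1$. Let $\rho^2=R^2/(26n)$ and, for $i\le n$,

$$r_i=(\rho,2\rho),\qquad c_i=(0,3\rho),\qquad\beta_i=\frac{\Lambda\rho^2}{4n^2},\qquad r_N=(0,2\rho).$$

Then $\chi_i=(\mu-2\lambda)\rho^2\le0$. The vertices have non-negative inner products and $\|w_i\|^2\le13n\rho^2$. Hence the domain has diameter at most $R$ and lies within distance $R$ of $u_0$.

On $\operatorname{conv}\{w_1,\dots,w_n\}$ we have $J\ge\frac12\Lambda\rho^2\sum_i\alpha_i^2\ge\Lambda\rho^2/(2n)$, whereas $J(w_N)=\Lambda\rho^2/(4n)$. Lemma 4 gives $E(n)\ge\Lambda R^2/(104n^2)$.

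*Lower bound, first term.* If $\kappa<9$, the first term is at most $81$ times the second. So let $\kappa\ge9$, which implies $\Lambda=L$ and $\mu=\lambda$. Put $\omega=2/\sqrt\kappa$, so that $e^\omega<2$. For a number $\rho>0$ to be chosen, let

$$\rho_i=\rho\cosh\big(\omega(N-i)\big)\quad(i\le N),\qquad d_i=\rho_i-\rho_{i+1}\quad(i\le n),\qquad d_N=0 .$$

For $i\le n$ take

$$r_i=(\rho_i,0),\qquad c_i=(d_i,0),\qquad\beta_i=L\rho_{i+1}(d_i-d_{i+1}),$$

and let $r_N=(0,(\sum_id_i^2)^{1/2})$.

The difference $d_i-d_{i+1}$ equals $2(\cosh\omega-1)\rho_{i+1}$ for $i<n$, and $(\cosh\omega-1)\rho_{i+1}$ for $i=n$. Thus

$$L(d_i-d_{i+1})\ge\tfrac12L\omega^2\rho_{i+1}=2\lambda\rho_{i+1}>\lambda\rho_i .$$

Since $\chi_i=\lambda\rho_i\rho_{i+1}$, condition (7) holds. Moreover,

$$\pi_{i+1}-\pi_i=\beta_i+L\big(d_i^2+d_{i+1}\rho_{i+1}-d_i\rho_i\big)=0 .$$

By (9), $w_N$ is a minimizer and $J(u)-J^*=\frac L2\|P(u-w_N)\|^2$ on the domain.

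The coordinates of $w_i$ along $e_{1,1},\dots,e_{n,1}$ add up to $\rho_1$ for $i\le n$, and to $\rho_1-\rho$ for $i=N$. By the Cauchy–Schwarz inequality, $J-J^*\ge L\rho^2/(2n)$ on $\operatorname{conv}\{w_1,\dots,w_n\}$.

It remains to choose $\rho$. All coordinates are non-negative, so $\|w_i\|\le\rho_1$ for $i\le n$ and $\|w_N\|^2\le2\rho_1^2$. The squared diameter is therefore at most $3\rho_1^2\le3\rho^2e^{2\omega n}$. From $d_i\le\rho\omega\sinh(\omega n)\le\rho\omega^2ne^{\omega n}$ we get $\|w_N\|^2\le32\rho^2n^3e^{2\omega n}/\kappa^2$. The problem thus belongs to the class for

$$\rho^2=e^{-2\omega n}\min\Big\{\frac{D^2}3,\frac{\kappa^2R^2}{32n^3}\Big\}.$$

Then $L\rho^2/(2n)$ is at least $1/64$ of the first term of $\mathcal E_4(n)$. $\square$

*Remark 2.* The exponents in the two bounds differ. However, $\mathcal E_{1/24}(96n)\le\mathcal E_4(n)$ and $\mathcal E_a(jn)\le\mathcal E_a(n)/j$ for $j\ge1$. The theorem therefore determines the number of calls needed for any given accuracy up to a universal factor.

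For $\lambda\ll L$ the optimal error passes through up to four phases. It decays first like $1/n$, then like $1/n^4$, then exponentially, and finally like $1/n^2$. The first phase is absent for $D=\infty$, and the second for $D=R$. For finite $D$ and $\lambda\to0$, only the conditional gradient rate $LD^2/n$ remains.

### 4.3 Strongly Convex Functionals

If $F$ is strongly convex, the method can be restarted. The resulting rate is governed by the smaller of $\lambda$ and the modulus of convexity.

**Theorem 3.** *Let $0<\sigma\le L$ and $\gamma=(\min\{\sigma,\lambda\}/\Lambda)^{1/2}\le1/20$. Consider the problems satisfying Condition 1 in which $F$ is $\sigma$-strongly convex and $J(u_0)-J^*\le\Delta$. Define $E(n)$ for this class as in Theorem 2. Then*

$$\gamma^2(1-11\gamma)^{n+1}\Delta\le E(n)\le2^{1-\gamma n/11}\Delta .$$

*Proof.* Apply Theorem 1 with $x_0=u_0$ and $R^2=2(J(u_0)-J^*)/\sigma$. The error is multiplied by at most $4(\kappa+\Lambda/\sigma)/m^2\le8/(\gamma m)^2$. For $m=\lceil4/\gamma\rceil$ it is halved within $11/\gamma$ calls. Restarting gives the upper bound.

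For the lower bound take $\sigma_0=\sigma$, $k_0=1$, $u_0=w_1$ and $N=n+2$. Let $q=\sqrt{1-11\gamma}$ and

$$r=(1,0),\ c=(\gamma,0)\quad\text{if }\lambda\le\sigma,\qquad\qquad r=(1,2),\ c=(\gamma,3)\quad\text{if }\lambda>\sigma .$$

Put $r_i=q^ir$, $c_i=q^ic$ and $\beta_i=q^{2i}\Lambda\gamma^2$ for $i<N$, and $r_N=q^Nc$. In the first case $\chi_i=q^{2i}\lambda(1-\gamma)<\beta_i$, and in the second case $\chi_i\le0$. So (7) holds.

Identify $Q$ with $\operatorname{diag}(\Lambda,\sigma)$. In both cases $\langle Qc,c\rangle\le10\Lambda\gamma^2\le\Lambda\gamma\le\langle Qc,r\rangle$. Hence

$$\pi_{i+1}-\pi_i\le q^{2i}\big(\Lambda\gamma^2+\langle Qc,c\rangle-(1-q^2)\langle Qc,r\rangle\big)\le0 .$$

By (9), $J-J^*\ge\frac12q^{2N}\langle Qc,c\rangle$ on $\operatorname{conv}\{w_1,\dots,w_{N-1}\}$. On the other hand,

$$J(u_0)-J^*\le J(w_1)=\tfrac12q^2\langle Qr,r\rangle,\qquad\langle Qc,c\rangle\ge\gamma^2\langle Qr,r\rangle .$$

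Multiply all $r_i,c_i$ by a factor $t$ and all $\beta_i$ by $t^2$, so that $J(w_1)=\Delta$. The claim follows from Lemma 4. $\square$

*Remark 3.* For $\lambda\le\sigma$, the lower bound is a dual counterpart of the classical one for smooth strongly convex minimization [9, 16].

### 4.4 Non-Convex Functionals

Now suppose only that $F+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$. This always holds with $\ell=L$. We measure stationarity by

$$\Gamma(u)=J(u)-\min_{v\in H}J_u(v),\qquad J_u(v)=J(v)+\ell\|v-u\|^2 . \tag{11}$$

Like the functional $\Psi$ in [4], it is non-negative and vanishes exactly at the stationary points.

Since $J_u$ is $\ell$-strongly convex, $\Gamma$ lies between the two usual criteria (cf. [8]). First, $\Gamma(u)\le\|g\|^2/(2\ell)$ for every $g\in F'(u)+\partial\Phi(u)$. Second, the minimizer $v$ of $J_u$ satisfies $\|v-u\|^2\le2\Gamma(u)/\ell$, and $F'(v)+\partial\Phi(v)$ contains an element of squared norm at most $8\ell\,\Gamma(u)$.

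**Theorem 4.** *Let $0<\ell\le L$, $0<D\le\infty$ and $0<10^5\varepsilon\le\Delta\le\ell D^2$ with $\Delta$ finite. Consider the problems satisfying Condition 1 in which $F+\frac\ell2\|\cdot\|^2$ is convex, $\operatorname{diam}\operatorname{dom}\Phi\le D$ and $J(u_0)-\inf J\le\Delta$. Up to universal constant factors, the smallest number of calls with which $\Gamma(\hat u)\le\varepsilon$ can be achieved is*

$$\frac\Delta\varepsilon\,T,\qquad T=\sqrt{\frac\Lambda\ell}+\min\Big\{\sqrt\kappa,\frac{\Lambda D^2}\varepsilon\Big\}.$$

*Proof.* *Upper bound.* We use an inexact proximal point iteration, as in [5]; see [20] for a related conditional gradient scheme.

Given $u\in\operatorname{dom}\Phi$, apply the method of Section 2.3 to $J_u$ with starting point $u$. The smooth part $F+\ell\|\cdot-u\|^2$ is convex and has a $3\Lambda$-Lipschitz derivative. The initial error is $\Gamma(u)$, and we may take $R^2=2\Gamma(u)/\ell$. By Theorem 1 with $x_0=u$, or by (10), we obtain a point $u^+$ for which $J_u(u^+)-\min J_u$ is at most

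$$\frac{12(\kappa+\Lambda/\ell)}{m^2}\Gamma(u)\qquad\text{or}\qquad\frac{24\Lambda D^2}m+\frac{24\Lambda}{\ell m^2}\Gamma(u),$$

respectively. Take $m=\lceil5\sqrt{\kappa+\Lambda/\ell}\,\rceil$ for the first variant or $m=\lceil96\Lambda D^2/\varepsilon+7\sqrt{\Lambda/\ell}\,\rceil$ for the second, whichever is smaller. With $O(T)$ calls we then have

$$J(u^+)\le J_u(u^+)\le J(u)-\tfrac12\Gamma(u)+\tfrac14\varepsilon .$$

If $J(u^+)\ge J(u)-\varepsilon/4$, then $\Gamma(u)\le\varepsilon$ and we return $u$. Otherwise we continue from $u^+$. This can happen at most $4\Delta/\varepsilon$ times.

*Construction for the lower bound.* Let $M=\max\{M_1,M_2\}$, where

$$M_1=\big\lfloor\sqrt{\Lambda/\ell}\big\rfloor,\qquad M_2=\Big\lfloor\min\Big\{\sqrt{\kappa/8},\frac{\Lambda D^2}{3000\varepsilon}\Big\}\Big\rfloor .$$

Then $M\ge1$ and $M\ge cT$ for a universal $c>0$. Put

$$\nu=\frac{2000\varepsilon}M,\qquad N=\Big\lfloor\frac\Delta{6\nu}\Big\rfloor\ge8M,\qquad\eta^2=\frac{3\nu}\ell,\qquad\rho^2=\frac{\nu M^2}{3\Lambda}.$$

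In (6) and (8) we take

$$\sigma_0=-\ell/3,\qquad r_i=(\rho,\eta/2),\qquad c_i=(0,\eta),\qquad\beta_i=\nu/12 .$$

Then $\chi_i=\mu\rho^2-\lambda\eta^2/4$. The squared diameter is at most $2\rho^2+N\eta^2$, and $N\eta^2\le\Delta/(2\ell)\le D^2/2$. We check (7) and the diameter in the two cases.

- If $M=M_1$, then $\rho^2\le\eta^2/9$. Hence $\chi_i<0$ and $2\rho^2\le D^2/2$.
- If $M=M_2$, then $\chi_i<2\lambda\rho^2\le\nu/12$ and $2\rho^2\le4D^2/9$.

Let $u=\sum_i\alpha_iw_i\in\operatorname{dom}\Phi$, and let $X,X'$ be independent random indices with distribution $\alpha$. The inner product of $(I-P)w_i$ and $(I-P)w_j$ is $\eta^2(\min\{i,j\}-\frac12)$ for $i\ne j$, and $\eta^2(i-\frac34)$ for $i=j$. Up to an additive constant, which we omit, this gives

$$J(u)=\frac a2\|\alpha\|^2+\frac\nu{12}\,\mathbf EX-\frac\nu2\,\mathbf E\min\{X,X'\},\qquad a=\nu\Big(\frac{M^2}3+\frac14\Big). \tag{12}$$

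Here $\|\alpha\|$ is the Euclidean norm. Note that $a/(2M)\le\nu(M+1)/6$.

Take $k_0=M$ and $u_0=(w_1+\dots+w_M)/M$. By (12), $J(u_0)\le5\nu(M+1)/24\le\nu N/2$ and $\inf J\ge-\nu N/2$. So the problem belongs to the class.

*Absence of almost stationary points.* We show that $\Gamma(u)>\varepsilon$ for every $u\in\operatorname{conv}\{w_1,\dots,w_{N-M}\}$. The idea is that spreading the weights decreases the first term of (12), while moving them forward decreases the sum of the other two.

Let $U$ be uniformly distributed on $\{1,\dots,M\}$ and independent of $X,X'$. Let $\alpha'$ be the distribution of $X+U\le N$, and put $d=\sum_i(\alpha_i'-\alpha_i)w_i$. The random variable $Y=X'-X$ is symmetric, and

$$\min\{X+U,X'\}-\min\{X,X'\}=\min\{U,Y_+\}.$$

The derivative of (12) in the direction $d$ is therefore

$$J'(u;d)=a\big(\langle\alpha,\alpha'\rangle-\|\alpha\|^2\big)+\frac\nu{12}\,\mathbf EU-\nu\,\mathbf E\min\{U,Y_+\}.$$

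By symmetry, $\langle\alpha,\alpha'\rangle=\mathbf P(1\le Y\le M)/M\le1/(2M)$. By the Cauchy–Schwarz inequality, $\mathbf P(Y=i)\le\|\alpha\|^2$ for all $i$. Since $\sum_{i\in\mathbf Z}(j-|i|)_+=j^2$, we get for each integer $j\ge1$ that

$$\mathbf E\min\{j,Y_+\}=\frac j2-\frac12\mathbf E(j-|Y|)_+\ge\frac j2-\frac{j^2}2\|\alpha\|^2 .$$

We insert $\mathbf EU=(M+1)/2$ and $\mathbf EU^2=(M+1)(2M+1)/6$ and obtain

$$J'(u;d)\le-\frac{\nu(M+1)}{24}-\frac{\nu(2M^2-3M+2)}{12}\|\alpha\|^2\le-\frac{\nu M}{24}-\frac{\nu M^2}{16}\|\alpha\|^2 . \tag{13}$$

The last step uses $5M^2-12M+8\ge0$.

Next we bound $d$. Both $\alpha$ and $\alpha'$ are non-negative and $\|\alpha'\|\le\|\alpha\|$, so $\|Pd\|^2\le2\rho^2\|\alpha\|^2$. The coordinates of $(I-P)d$ are $\eta(t_i+t_{i+1})/2$, where

$$t_i=\mathbf P(X+U\ge i)-\mathbf P(X\ge i)=\sum_{j=1}^M\alpha_{i-j}\,\mathbf P(U\ge j)$$

and $\alpha$ is extended by zero. Hence $\|(I-P)d\|\le\eta M\|\alpha\|$. As $\ell\le\Lambda$, it follows that

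$$\tfrac12\langle Qd,d\rangle+\ell\|d\|^2\le\big(3\Lambda\rho^2+\ell\eta^2M^2\big)\|\alpha\|^2=4\nu M^2\|\alpha\|^2 .$$

Together with (13), this gives for $s\in[0,1]$

$$J_u(u+sd)-J(u)\le-\frac{s\nu M}{24}+\Big(4s^2-\frac s{16}\Big)\nu M^2\|\alpha\|^2 .$$

The choice $s=1/64$ yields $\Gamma(u)\ge\nu M/1536>\varepsilon$.

Outside $\operatorname{dom}\Phi$ we have $\Gamma=\infty$. By Lemma 4, no method with $n=N-2M$ calls achieves $\Gamma(\hat u)\le\varepsilon$. Since $N-2M\ge M\Delta/(24000\varepsilon)$, the proof is complete. $\square$

### 4.5 Comparison with Arbitrary Thresholds

The same constructions show what a free choice of the threshold would gain.

**Corollary 1.** *If a method may choose a new threshold for each call, then Theorems 2, 3 and 4 hold with $\lambda$ replaced by $L$.*

*Proof.* For the upper bounds, always use the threshold $1/L$. For the lower bounds, use the constructions with $\lambda=L$, so that $\kappa=1$. In each of them the quadratic term in (6) vanishes and $\langle r_i,r_i-c_i\rangle\le0$. For a call with parameter $\lambda'$, the number $\chi_i$ becomes $\lambda'\langle r_i,r_i-c_i\rangle\le0$. The proof of Lemma 4 thus applies with $\lambda'z$ in place of $\lambda z$. $\square$

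For convex $F$, every single $\lambda\le L$ is therefore as good as a free choice, up to a universal factor, once $n\ge48\sqrt\kappa\ln\kappa$. Indeed, the first term of $\mathcal E_{1/24}(n)$ is then at most the second.

In the setting of Theorem 4 with $D=\infty$, the restriction to one threshold multiplies the number of calls by a factor of order

$$\max\big\{1,\sqrt{\ell/\lambda},\sqrt{\lambda/L}\big\}.$$

One threshold thus suffices exactly when $\ell\lesssim\lambda\lesssim L$. In Theorem 3 the asymptotic number of calls per digit changes by the same factor, with $\sigma$ in place of $\ell$.

*Remark 4.* The lower bounds are worst-case statements about general penalties. If $\Phi$ is positively homogeneous of degree one, as the $\ell^1$ norm is, rescaling the argument of $S$ produces every threshold.

*Remark 5.* Proximal denoisers usually belong to weakly convex penalties [11]. Suppose that $\Phi+\frac\rho2\|\cdot\|^2$ is convex for some $0\le\rho<\lambda$. The splitting of [4] moves this quadratic term into $F$. The shrinkage operator of the new penalty with parameter $\lambda-\rho$ is $z\mapsto S((1-\rho/\lambda)z)$. The upper bound of Theorem 4 then applies with $L+\rho$, $\ell+\rho$ and $\lambda-\rho$, without any condition relating $L$ to $\lambda$.

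## 5 Summary

The splitting of [4] places the conditional gradient method and iterative shrinkage at the two ends of a family with one parameter $\lambda$. We have determined the worst-case complexity along this family, for convex penalties and Lipschitz continuous $F'$ on infinite-dimensional Hilbert spaces.

For convex $F$, the usual restriction $\lambda\ge L$ is not needed for acceleration. A smaller $\lambda$ causes a transient which cannot be avoided and which lasts at most a multiple of $\sqrt\kappa\ln\kappa$ steps. For strongly convex and non-convex $F$ without a bound on the domain, the loss persists whenever $\lambda$ is small compared with $\sigma$ or $\ell$. The lower bounds hold for randomized methods, even if $F$ is a known quadratic functional and line searches are free.

## References

[1] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16:697–725, 2006.

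[2] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25:115–129, 2015.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[4] K. Bredies, D. A. Lorenz, and P. Maass. A generalized conditional gradient method and its connection to an iterative shrinkage method. *Computational Optimization and Applications*, 42:173–193, 2009.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 28:1751–1772, 2018. For lower bounds on the number of gradient evaluations, see [6].

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 185:315–355, 2021.

[7] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics*, 57:1413–1457, 2004.

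[8] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29:207–239, 2019.

[9] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68:101590, 2022.

[10] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[11] S. Hurault, A. Chambolle, A. Leclaire, and N. Papadakis. A relaxed proximal gradient descent algorithm for convergent plug-and-play with proximal denoiser. In *Scale Space and Variational Methods in Computer Vision*, 2023.

[12] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *International Conference on Machine Learning*, 2013.

[13] U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

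[14] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[15] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *Advances in Neural Information Processing Systems*, 2015.

[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[17] Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[18] Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Mathematical Programming*, 171:311–330, 2018.

[19] S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.

[20] C. Qu, Y. Li, and H. Xu. Non-convex conditional gradient sliding. In *International Conference on Machine Learning*, 2018.

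[21] J. W. Siegel and J. Xu. Extended regularized dual averaging methods for stochastic optimization. *Journal of Computational Mathematics*, 41, 2023.

[22] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

[23] J.-K. Wang, J. Abernethy, and K. Y. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. *Mathematical Programming*, 205, 2024.

[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.

[25] R. Zhao. On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex Hölder smooth functions. arXiv:2609.34101, 2026.
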